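# A Short Proof of the Generalization Bound for Meta-Learning with Task Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task interpolation regularizes a meta-learner that has few training tasks. Yao, Zhang and Finn support it with a generalization bound for the regularized class. Their proof uses an imported complexity bound inside every task, a union bound over the tasks, and a second complexity bound on the space of tasks. We give a shorter proof that applies concentration once, to whole episodes. The theorem as stated then reduces to a variance calculation, and its uniform versions to one elementary lemma that we prove in full. The only result we quote is McDiarmid's inequality. The argument gives explicit constants, removes the term containing the logarithm of the number of tasks, and needs no assumption on the task means. It also yields the companion bound for prototypical networks.

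## 1 Introduction

A meta-learner trained on a small collection of tasks can fit them well and still fail on a new one. Meta-learning with task interpolation (MLTI; Yao et al., 2022) counters this by training on mixtures of pairs of tasks. A Taylor expansion suggests that the mixing penalizes a quadratic form in the last layer. The main theorem of Yao et al. (2022), their Theorem 1, bounds the generalization gap of predictors for which this penalty is small.

The published proof splits the gap into a within-task part and a between-task part. For the first, it applies two theorems of Zhang et al. (2021) and a Rademacher deviation bound to each task, and then takes a union bound. For the second, it estimates the Rademacher complexity of a class of functions of distributions, under an assumption on the mean feature of each task.

These steps can be avoided. Concretely, we arrange the query examples in a table with one row per task. The rows are independent, so one concentration inequality reduces the problem to bounding the *mean* of the gap. The mean is insensitive to dependence between columns, and each column is an ordinary i.i.d. sample.

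Our contributions are as follows. (1) We give a short, self-contained proof of the theorem, with a smaller bound and fewer hypotheses. (2) We prove both kinds of uniformity that appear in the original argument, and show that uniformity over all assignments of predictors to tasks is impossible. (3) We apply the same method to prototypical networks and to a learned MAML initialization.

## 2 Preliminaries

**Problem statement.** Tasks $\mathcal T_1,\dots,\mathcal T_n$ are i.i.d. from $p(\mathcal T)$; our $n$ is the $|I|$ of Yao et al. (2022). A task carries a data distribution $P_{\mathcal T}$ and, if the learner uses one, a support set. Given the tasks, we independently draw $N$ queries $(X_{ik},Y_{ik})$, $k\le N$, from each $P_{\mathcal T_i}$. A task together with its queries is an *episode*, so the episodes are i.i.d. We write $(X,Y)$ for a query from a fresh task and call its distribution the *pooled law*.

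**Gradient-based meta-learning.** The model is $\phi^\top H$, where $H=\sigma(\mathbf WX)$ is a given representation and $\phi$ is the *head*. Labels are binary, although $Y\in[0,1]$ suffices. The boundedness hypothesis is $\|H\|\le b$ and $\|\phi\|\le M$, and we put $B=bM$. We subtract a constant from the logistic loss, which changes no gap:
$$\ell(u,y)=\log(1+e^u)-yu-\log 2 .$$
Then
$$\ell(0,y)=0,\qquad |\ell(u,y)-\ell(v,y)|\le|u-v|. \tag{1}$$
Let $\psi(u)=e^u/(1+e^u)^2$ and $\Sigma=\mathbb E[HH^\top]$. The regularized class is
$$\mathcal F_\gamma=\{\phi:\ \|\phi\|\le M,\ \ \mathbb E[\psi(\phi^\top H)]\,\phi^\top\Sigma\phi\le\gamma\}.$$
As in Yao et al. (2022), we assume that $\operatorname{rank}\Sigma\le R$ and that $H$ is *$\rho$-retentive* for some $\rho\in(0,1/2]$:
$$\big(\mathbb E\,\psi(v^\top H)\big)^2\ge\rho\min\{1,v^\top\Sigma v\}\qquad\text{for } v\ne0. \tag{2}$$
We abbreviate
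$$\kappa=\max\{(\gamma/\rho)^{1/4},(\gamma/\rho)^{1/2}\}.$$

**The bound to be proved.** Each task may have its own head. A *head rule* $\Phi$ is a measurable map $\mathcal T\mapsto\phi_{\mathcal T}\in\mathcal F_\gamma$. Define
$$\widehat L_i(\phi)=\frac1N\sum_{k=1}^N\ell(\phi^\top H_{ik},Y_{ik}),\qquad L_{\mathcal T}(\phi)=\mathbb E[\ell(\phi^\top H,Y)\mid\mathcal T],$$
$$\widehat{\mathcal R}(\Phi)=\frac1n\sum_{i=1}^n\widehat L_i(\phi_{\mathcal T_i}),\qquad \mathcal R(\Phi)=\mathbb E\,L_{\mathcal T}(\phi_{\mathcal T}).$$
We identify a single head $\phi$ with the constant rule.

Theorem 1 of Yao et al. (2022) further assumes $\|\Sigma^{\dagger/2}\,\mathbb E[H\mid\mathcal T]\|\le U$ for every task, where $\dagger$ denotes the pseudoinverse. It asserts that there are constants $A_1,A_2,A_3>0$ such that, for every $\Phi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\widehat{\mathcal R}(\Phi)-\mathcal R(\Phi)|\le A_1\kappa\left(\sqrt{\frac{R+U}{N}}+\sqrt{\frac{R+U}{n}}\right)+A_2\sqrt{\frac{\log(n/\delta)}{N}}+A_3\sqrt{\frac{\log(1/\delta)}{n}}. \tag{3}$$

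**Concentration.** We use the bounded differences inequality (McDiarmid, 1989). Suppose a function $\Delta$ of $n$ independent variables changes by at most $a/n$ when any one of them is replaced. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta\le\mathbb E\Delta+a\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{4}$$

## 3 Averaging over Episodes

Statement (3) chooses the rule before the sample. Its original proof also takes suprema, over a common head between tasks and over a separate head within each task. We therefore consider three gaps.

**Definition 1 (gap of a rule).** For a head rule $\Phi$, let
$$\Delta_1=|\widehat{\mathcal R}(\Phi)-\mathcal R(\Phi)|.$$

**Definition 2 (uniform gaps).** Let
$$\Delta_2=\sup_{\phi\in\mathcal F_\gamma}|\widehat{\mathcal R}(\phi)-\mathcal R(\phi)|,\qquad \Delta_3=\frac1n\sum_{i=1}^n\sup_{\phi\in\mathcal F_\gamma}|\widehat L_i(\phi)-L_{\mathcal T_i}(\phi)|.$$
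Thus $\Delta_2$ controls a learned shared head on new tasks. The gap $\Delta_3$ controls arbitrary learned heads $\phi_1,\dots,\phi_n$ on new data from the training tasks.

**Reduction to means.** By (1), every loss lies in $[-B,B]$. Replacing one episode therefore changes $\Delta_1$ and $\Delta_2$ by at most $2B/n$. The same holds for $\Delta_3$, whose summands lie in $[0,2B]$. So (4) gives, for each $j$, with probability at least $1-\delta$,
$$\Delta_j\le\mathbb E\Delta_j+\tau_\delta,\qquad \tau_\delta:=B\sqrt{\frac{2\log(1/\delta)}{n}}. \tag{5}$$
It remains to bound the three means. We use a variance for $\Delta_1$, the columns of the query table for $\Delta_2$, and its rows for $\Delta_3$.

## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Gradient-Based Meta-Learning

The first lemma places $\mathcal F_\gamma$ in a Euclidean ball.

**Lemma 1.** *Let $Z=\Sigma^{\dagger/2}H$. Then $\mathbb E\|Z\|^2=\operatorname{rank}\Sigma$, and almost surely $\phi^\top H=(\Sigma^{1/2}\phi)^\top Z$ for all $\phi$. Moreover, $\|\Sigma^{1/2}\phi\|\le\kappa$ for all $\phi\in\mathcal F_\gamma$.*

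The second lemma is classical and is needed only for the uniform gaps.

**Lemma 2.** *Let $\ell$ be any loss satisfying (1), and let $(Z_j,Y_j)_{j\le m}$ be i.i.d. copies of a pair $(Z,Y)$ with $Z$ bounded. For every $\kappa\ge0$,*
$$\mathbb E\sup_{\|w\|\le\kappa}\Big|\frac1m\sum_{j=1}^m\ell(w^\top Z_j,Y_j)-\mathbb E\,\ell(w^\top Z,Y)\Big|\le4\kappa\sqrt{\frac{\mathbb E\|Z\|^2}{m}}.$$

**Theorem 1.** *Assume boundedness, $\operatorname{rank}\Sigma\le R$, and (2). For every head rule and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*
$$\text{(a) }\ \Delta_1\le\kappa\sqrt{\frac Rn}+\tau_\delta,\qquad \text{(b) }\ \Delta_2\le4\kappa\sqrt{\frac Rn}+\tau_\delta,\qquad \text{(c) }\ \Delta_3\le4\kappa\sqrt{\frac RN}+\tau_\delta.$$

Part (a) proves (3) for task-specific heads, with $A_1=1$, $A_3=\sqrt2B$ and any $A_2>0$. Part (b) proves (3) simultaneously for all shared heads, with $A_1=4$. Neither bound involves $U$ or $N$. Part (c) bounds the within-task term of the original proof, without $\log n$.

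Appendix B treats other ways of choosing the heads. Inequality (3) cannot hold simultaneously for *all* head rules (Proposition 1). It does hold when each head is fitted to its own queries. It also holds uniformly over MAML initializations, provided the initial and adapted heads lie in $\mathcal F_\gamma$ (Proposition 2).

### 4.2 Metric-Based Meta-Learning

For prototypical networks (Snell et al., 2017), Yao et al. (2022) use the loss
$$\big(1+\exp(\theta^\top(X-\mathbf c))\big)^{-1},\qquad \mathbf c=(\mathbf c_1+\mathbf c_2)/2.$$
Here $\mathbf c_1,\mathbf c_2$ are the means of support points drawn from the task's two classes. In this subsection, $\widehat{\mathcal R}$ and $\mathcal R$ refer to this loss.

Assume $\|X\|\le b$ and that $X$ is $\rho$-retentive. Put $\Sigma_X=\mathbb E[XX^\top]$, $r=\operatorname{rank}\Sigma_X$, and
$$\mathcal W_\gamma=\{\theta:\ \|\theta\|\le M,\ \ \mathbb E[\psi(\theta^\top(X-\mathbf c))]\,\theta^\top\Sigma_X\theta\le\gamma\}.$$
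Choose $K\ge0$ with $\mathbb E\|\Sigma_X^{\dagger/2}\mathbf c\|^2\le K^2r$, which is possible because $\mathbf c$ is bounded. If the support sets are class-balanced and a uniformly chosen support point has the pooled law, Jensen's inequality allows $K=1$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal W_\gamma}|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le(1+K)e^{B/2}\kappa\sqrt{\frac rn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

This gives Theorem 2 of Yao et al. (2022), with $2B_1=(1+K)e^{B/2}$ and $B_2=1$ in their notation. Their terms in $N$ and their assumption $\mathbb EX=0$ are not needed.

## 5 Related Work

One line of work studies the regularizer induced by mixing. Zhang et al. (2021) bound the Rademacher complexity of the single-task version of $\mathcal F_\gamma$. The radius $\kappa$ and the whitening in Lemma 1 come from their analysis. Yao et al. (2021) extend that approach to meta-learning through the two-level split and union bound, which Yao et al. (2022) reuse. Lee et al. (2022) give a rank-based complexity bound for a related linear class. The bound of Datta et al. (2023), for another interpolation scheme, also contains a term of order $\sqrt{\log(n/\delta)/N}$.

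Another line of work, closest to our method, treats episodes as i.i.d. observations (Maurer, 2005). Maurer et al. (2016) bound the within-task error through the pooled law, with no $\log n$ term, as we do in part (c). Chen et al. (2020) use stability to show that support/query bounds need not depend on the within-task sample size. Blanchard et al. (2021) split the gap and then handle the between-task part with one draw per task.

The individual tools are classical. Writing a dependent average as an average of independent ones, as in part (b), goes back to Hoeffding (1963). Lemma 2 is the usual symmetrization and contraction estimate (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002), and our proof of contraction follows Meir and Zhang (2003). The repeated contraction in Proposition 2 mirrors the layer-by-layer bounds for neural networks. Our contribution is the direct route from these tools to the MLTI bound, together with the sharper statement it gives.

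## 6 Conclusion

The MLTI generalization bound follows from whitening, a variance calculation and one application of bounded differences. One further lemma, applied to the columns or rows of the query table, gives its uniform versions. Like the original theorem, our results concern the class $\mathcal F_\gamma$ for a given representation. They do not use the Taylor approximation that motivates this class.

## Appendix A: Proofs

All suprema below are of continuous functions over subsets of Euclidean space, so they are measurable.

### A.1 Proof of Lemma 1

If $v\in\ker\Sigma$, then $\mathbb E(v^\top H)^2=0$. Hence $H$ lies in the range of $\Sigma$ almost surely, and $H=\Sigma^{1/2}Z$. Also $\mathbb E\|Z\|^2=\operatorname{tr}(\Sigma^\dagger\Sigma)=\operatorname{rank}\Sigma$.

For nonzero $\phi\in\mathcal F_\gamma$, put $s=\phi^\top\Sigma\phi$. By (2), and because $\sqrt x\ge x$ on $[0,1]$,
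$$\gamma\ge s\sqrt{\rho\min\{1,s\}}\ge\rho\min\{s,s^2\}.$$
Thus $s\le\kappa^2$. ∎

### A.2 Proof of Lemma 2

Let $\xi_j$ be independent uniform signs. We first prove two inequalities that hold for any parameter set.

*Symmetrization.* Let $f_j$ be independent bounded random functions, with independent copies $f_j'$. Jensen's inequality and the symmetry of $f_j-f_j'$ give, for either sign,
$$\mathbb E\sup\pm\sum_j(f_j-\mathbb Ef_j)\le\mathbb E\sup\sum_j\xi_j(f_j-f_j')\le2\,\mathbb E\sup\sum_j\xi_jf_j. \tag{6}$$

*Contraction.* Let $h,s$ be bounded functions and let $g:\mathbb R\to\mathbb R$ be $\lambda$-Lipschitz. Then
$$\begin{aligned}\mathbb E_\xi\sup_w\,[h(w)+\xi g(s(w))]&=\tfrac12\sup_{w,w'}\,[h(w)+h(w')+g(s(w))-g(s(w'))]\\&\le\tfrac12\sup_{w,w'}\,[h(w)+h(w')+\lambda|s(w)-s(w')|]\\&=\mathbb E_\xi\sup_w\,[h(w)+\xi\lambda s(w)].\end{aligned}$$
In the last step, the absolute value can be dropped by exchanging $w$ and $w'$. Apply this to one sign at a time, holding the others fixed. For $\lambda$-Lipschitz $g_j$ and bounded $s_j$, we obtain
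$$\mathbb E_\xi\sup_w\sum_j\xi_jg_j(s_j(w))\le\lambda\,\mathbb E_\xi\sup_w\sum_j\xi_js_j(w). \tag{7}$$

Now let $f_j(w)=\ell(w^\top Z_j,Y_j)$ and $G=\sum_j(f_j-\mathbb Ef_j)$ on the ball $\|w\|\le\kappa$. Since $G(0)=0$, we have $\sup|G|\le\sup G+\sup(-G)$. By (6), (7) and Cauchy–Schwarz,
$$\mathbb E\sup|G|\le4\,\mathbb E\sup_{\|w\|\le\kappa}w^\top\sum_j\xi_jZ_j=4\kappa\,\mathbb E\Big\|\sum_j\xi_jZ_j\Big\|\le4\kappa\sqrt{m\,\mathbb E\|Z\|^2}.$$
Divide by $m$. ∎

### A.3 Proof of Theorem 1

By (5), it suffices to bound the means. We use the coordinates of Lemma 1, with $Z_{ik}=\Sigma^{\dagger/2}H_{ik}$.

**(a)** The variables $\widehat L_i(\phi_{\mathcal T_i})$ are i.i.d. with mean $\mathcal R(\Phi)$. By (1) and Lemma 1, $|\widehat L_i(\phi_{\mathcal T_i})|\le\frac\kappa N\sum_k\|Z_{ik}\|$, so their second moment is at most $\kappa^2R$. Hence
$$\mathbb E\Delta_1\le\sqrt{\operatorname{Var}\widehat{\mathcal R}(\Phi)}\le\kappa\sqrt{R/n}.$$

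**(b)** By the triangle inequality,
$$\Delta_2\le\frac1N\sum_{k=1}^N\ \sup_{\phi\in\mathcal F_\gamma}\Big|\frac1n\sum_{i=1}^n\ell(\phi^\top H_{ik},Y_{ik})-\mathcal R(\phi)\Big|.$$
For each $k$, the column $(H_{ik},Y_{ik})_{i\le n}$ is an i.i.d. sample from the pooled law. Lemmas 1 and 2 bound the mean of each supremum by $4\kappa\sqrt{R/n}$.

**(c)** Given $\mathcal T_i$, row $i$ is an i.i.d. sample. Lemmas 1 and 2, followed by Jensen's inequality, give
$$\mathbb E\Delta_3\le4\kappa\,\mathbb E\sqrt{\mathbb E[\|Z\|^2\mid\mathcal T]/N}\le4\kappa\sqrt{R/N}.\qquad∎$$

### A.4 Proof of Theorem 2

Since $|(\log\psi)'|\le1$ and $|\theta^\top\mathbf c|\le B$, we have $\psi(\theta^\top X)\le e^B\psi(\theta^\top(X-\mathbf c))$ pointwise. Lemma 1, applied to $X$ with $e^B\gamma$ in place of $\gamma$, gives $\|\Sigma_X^{1/2}\theta\|\le e^{B/2}\kappa$ on $\mathcal W_\gamma$.

The support points, and hence $\mathbf c$, lie in the range of $\Sigma_X$ almost surely. So $Z=\Sigma_X^{\dagger/2}(X-\mathbf c)$ satisfies
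$$\theta^\top(X-\mathbf c)=(\Sigma_X^{1/2}\theta)^\top Z,\qquad \mathbb E\|Z\|^2\le(1+K)^2r.$$
Each column of these vectors is i.i.d., and $u\mapsto4/(1+e^u)-2$ satisfies (1). The proof of Theorem 1(b) therefore bounds the mean of the uniform gap by $(1+K)e^{B/2}\kappa\sqrt{r/n}$. The loss lies in $[0,1]$, so (4) applies with $a=1$. ∎

## Appendix B: Additional Discussion of Task-Specific Heads

Nothing in this appendix is needed for Theorems 1 and 2.

### B.1 Arbitrary Rules Can Memorize Tasks

**Proposition 1.** *There is a task distribution satisfying all the hypotheses of (3) such that, for every $n$, $N$ and sample, some head rule has gap at least $1/4$.*

*Proof.* Let $\mathcal T$ be uniform on $[0,1]$. Given $\mathcal T$, let $H=Y$ be Bernoulli with mean $\mathcal T$. Then $\Sigma=1/2$, and we may take $b=M=R=1$ and $U=\sqrt2$. Since $\mathbb P(H=0)=1/2$, we have $\mathbb E\psi(vH)\ge1/8$, so (2) holds with $\rho=1/64$. With $\gamma=1/8$, the class is $\mathcal F_\gamma=[-1,1]$.

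Compare the constant rule $1$ with the rule that equals $1$ on the sampled tasks and $-1$ elsewhere. Their empirical risks agree. Since $L_{\mathcal T}(-1)-L_{\mathcal T}(1)=\mathcal T$, their population risks differ by $1/2$. One of them therefore has gap at least $1/4$. ∎

The right side of (3) tends to zero as $n=N\to\infty$. Hence the quantifier over all rules cannot be moved inside the probability.

### B.2 Heads Fitted to the Queries

Suppose $\phi_i\in\mathcal F_\gamma$ is a fixed measurable function of the whole $i$-th episode. Put $\widehat{\mathcal R}=\frac1n\sum_i\widehat L_i(\phi_i)$ and $\mathcal R=\mathbb E\,L_{\mathcal T_1}(\phi_1)$. The variables $L_{\mathcal T_i}(\phi_i)$ are i.i.d., with second moment at most $\kappa^2R$ by (1) and Lemma 1. Therefore
$$\mathbb E|\widehat{\mathcal R}-\mathcal R|\le\mathbb E\Delta_3+\kappa\sqrt{R/n}\le4\kappa\sqrt{R/N}+\kappa\sqrt{R/n}.$$
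Applying (4) with $a=2B$ gives (3), with $A_1=4$ and $A_3=\sqrt2B$.

### B.3 Heads Adapted from a Learned Initialization

Let each task have a support set $(H^s_l,Y^s_l)_{l\le N_s}$ drawn i.i.d. from its distribution. MAML (Finn et al., 2017), applied to the head with step size $\eta>0$, computes
$$\phi^0=\theta,\qquad \phi^{j+1}=\phi^j-\frac\eta{N_s}\sum_l\ell'\big((\phi^j)^\top H^s_l,Y^s_l\big)H^s_l,$$
where $\ell'$ is the derivative in the first argument. Fix the number of steps $t$, and let $\Phi_\theta$ send a task to its head $\phi^t$.

**Proposition 2.** *Let $\Theta\subseteq\mathcal F_\gamma$ be a fixed nonempty set such that $\Phi_\theta$ takes values in $\mathcal F_\gamma$ for every $\theta\in\Theta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta}|\widehat{\mathcal R}(\Phi_\theta)-\mathcal R(\Phi_\theta)|\le\Big(1+4\big(1+\eta b^2/4\big)^t\Big)\kappa\sqrt{\frac Rn}+\tau_\delta.$$

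*Proof.* Let $V_{ik}$ be the feature in position $k$ of episode $i$, counting both support and query positions. Each $V_{ik}$ has the pooled law. Put
$$q_j=\max_k\ \mathbb E\sup_{\theta\in\Theta}\sum_i\xi_i\,\phi_i^j(\theta)^\top V_{ik}.$$
Lemma 1 and Cauchy–Schwarz give $q_0\le\kappa\sqrt{nR}$. Since $\ell''=\psi\le1/4$, the map $u\mapsto-\ell'(u,Y^s_{il})\,(H^s_{il})^\top V_{ik}$ is $(b^2/4)$-Lipschitz. Substitute the update, split the supremum, and apply (7) for each $l$, conditionally on the data. This gives $q_{j+1}\le(1+\eta b^2/4)\,q_j$.

Let $G(\theta)=\widehat{\mathcal R}(\Phi_\theta)-\mathcal R(\Phi_\theta)$ and fix $\theta_0\in\Theta$. Then
$$\sup|G|\le|G(\theta_0)|+\sup G+\sup(-G).$$
The proof of Theorem 1(a) gives $\mathbb E|G(\theta_0)|\le\kappa\sqrt{R/n}$. Averaging over query columns and applying (6) and (7) gives $\mathbb E\sup(\pm G)\le2q_t/n$. Finally, apply (4) with $a=2B$. ∎
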